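# A SHORT CONVERGENCE PROOF OF THE IMPLICIT DETERMINANT METHOD FOR A NON-SMOOTH HERMITIAN EIGENVALUE OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong and Su showed that their implicit determinant method converges locally and quadratically to a point where exactly two eigenvalue curves of an analytic Hermitian matrix cross with slopes of opposite signs, provided the bordered matrix is nonsingular there. We give a one-page proof. An exact formula for the determinant of the Jacobian bounds its inverse for all the auxiliary vectors that the method may select, so these vectors need not be analysed. The Newton point can be non-real. We keep its real part, and we also prove the quadratic estimate for the unmodified iteration for as long as it is defined. With a wider border and a least squares step, the proof extends to any higher multiplicity at which slopes of both signs occur.

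*Mathematics subject classification:* 15A18, 65F15.

*Key words:* Eigenvalue optimization, Multiple eigenvalue, Implicit determinant method, Bordered matrix, Quadratic convergence.

## 1. Introduction

Consider an Hermitian matrix $A(\omega)\in\mathbb C^{n\times n}$ whose entries are analytic in a real parameter $\omega$, and write $\varphi(\omega)$ for its $l$-th largest eigenvalue. We are concerned with the problem

$$\min_{\omega\in(a,b)}\varphi(\omega)\quad\text{or}\quad\max_{\omega\in(a,b)}\varphi(\omega). \tag{1.1}$$

The distance to instability [16] and the Crawford number [2] lead to problems of this form. At a solution $\omega^*$ the eigenvalue $\lambda^*=\varphi(\omega^*)$ is often multiple, and $\varphi$ then usually has a corner.

Methods designed for such corners include those of Overton [13] and of Kangal and Mengi [10], which compute eigenpairs at every step. For $A(\omega)$ linear in $\omega$, Lu, Su and Bai [11, 12] developed and analysed a Rayleigh quotient iteration based on linear systems.

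The implicit determinant method (IDM) is also based on linear systems. It goes back to Spence and Poulton [15], and was applied to smooth problems in [3, 4]. Gong and Su [7] adapted it to a double eigenvalue by using a bordered system whose right-hand side $d_k\in\mathbb C^2$ changes at every step. Their main result [7, Theorem 3.4] is that this iteration converges locally and quadratically when the two curves have slopes of opposite signs and the bordered matrix is nonsingular.

Their proof, the only one we know, has four stages:

1. For a suitable fixed $d$, a rank argument shows that the nonlinear system has a locally unique zero.
2. The vectors $d$ that make the Jacobian singular at this zero are determined.
3. A vector $d^*$ is constructed which avoids the exceptional directions of the first two stages.
4. A perturbation lemma is used to show that $d_k\to d^*$, so that Newton's theorem can be applied at each step.

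In this paper, we replace the four stages by one identity. In the notation of Section 2, at every real point where the bordered matrix is nonsingular, and for every $d$ that the method may select,

$$|\det J|=\|Xd\|^2\sqrt{-\det B}. \tag{1.2}$$

Here $J$ is the Jacobian and $B$ is the $2\times2$ matrix whose indefiniteness the method already tests. The identity bounds $J^{-1}$ independently of $d$, and one Taylor expansion completes the proof. This also closes two gaps in [7]: the vectors $d^*$ and $d_k$ are not unique, as is asserted there, and the Newton point need not be real. Example 4.1 exhibits both.

The ingredients have precedents. The formula for the derivative of a corner block of a bordered inverse is standard in numerical bifurcation theory [8, 9]. Lu, Su and Bai use a basis beginning with an isotropic vector to test their own Jacobian at the solution, and they compute the quantity $\sqrt{-\det B}$ in their setting [12, Theorem 2.2(ii) and Lemma 2.3]. The Taylor argument is the usual one for Newton's method, and Newton iterations whose equations change near a multiple eigenvalue appear in [1, 5]. Our contribution is to combine the first two ingredients into (1.2), which holds at the iterates themselves.

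Section 2 contains the algorithm and the whole convergence proof. Section 3 gives supplements on non-real steps, on the vectors $d_k$ and on higher multiplicity. Section 4 contains the example.

## 2. Implicit Determinant Method for a Double Eigenvalue

All norms are 2-norms. We write $z=(\omega,\lambda)^{\mathrm T}$ and $z^*=(\omega^*,\lambda^*)^{\mathrm T}$. By Rellich's theorem [6, Theorem S6.3], $A(\omega)$ has an orthonormal basis of eigenvectors $v_i(\omega)$, with eigenvalues $\tilde\lambda_i(\omega)$, all analytic in $\omega$. Fix a matrix $C\in\mathbb C^{n\times2}$.

**Assumption 2.1.** *The eigenvalue $\lambda^*=\tilde\lambda_1(\omega^*)=\tilde\lambda_2(\omega^*)$ of $A(\omega^*)$ has multiplicity 2, and $\tilde\lambda_1'(\omega^*)\tilde\lambda_2'(\omega^*)<0$. With $V=[v_1(\omega^*),v_2(\omega^*)]$, the matrix $C^{\mathrm H}V$ is nonsingular.*

This is Assumption 3.1 of [7] together with the condition imposed there on $C$. We need nothing further from Assumption 3.2 of [7].

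### 2.1. Algorithm

Wherever the bordered matrix $M(z)$ below is nonsingular, define the analytic functions $X(z)\in\mathbb C^{n\times2}$ and $F(z)\in\mathbb C^{2\times2}$ by

$$M(z)\begin{bmatrix}X\\F\end{bmatrix}\equiv\begin{bmatrix}A(\omega)-\lambda I&C\\C^{\mathrm H}&0\end{bmatrix}\begin{bmatrix}X\\F\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}. \tag{2.1}$$

For $d\in\mathbb C^2$, put

$$B=X^{\mathrm H}A'(\omega)X,\qquad f=Fd,\qquad J=[F_\omega d,\ F_\lambda d].$$

By linearity, $f$ and $J$ are the residual and the Jacobian computed from [7, (3.5), (3.9), (3.10)]. We call $d$ *admissible at $z$* if $\|d\|=1$ and $d^{\mathrm H}B(z)d=0$.

> **Algorithm 2.1.** IDM for a double eigenvalue [7, Algorithm 3.2]
>
> **Require:** a real initial point $z_0$.
>
> For $k=0,1,2,\dots$
>
> 1. Solve (2.1) at $z_k$. If $B(z_k)$ is definite, report failure.
> 2. Choose any $d_k$ admissible at $z_k$.
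> 3. Compute the Newton point $\hat z_{k+1}=z_k-J(z_k,d_k)^{-1}f(z_k,d_k)$.
> 4. Set $z_{k+1}=\operatorname{Re}\hat z_{k+1}$.

In [7] the first entry of $d_k$ is made nonnegative, which does not affect $J^{-1}f$. The Newton point is also treated there as real, in which case step 4 does nothing. Subsection 3.1 covers the iteration without step 4.

### 2.2. Convergence

The first lemma collects the elementary facts at $z^*$, which are also the starting point of [7].

**Lemma 2.1.** *Under Assumption 2.1, $M(z^*)$ is nonsingular, $F(z^*)=0$ and $\det B(z^*)<0$.*

*Proof.* Suppose that $(A(\omega^*)-\lambda^*I)u+Cw=0$ and $C^{\mathrm H}u=0$. Multiplying the first equation by $V^{\mathrm H}$ gives $V^{\mathrm H}Cw=0$, so $w=0$. Then $u=Vy$ with $C^{\mathrm H}Vy=0$, so $u=0$. Thus $M(z^*)$ is nonsingular. By substitution, the solution of (2.1) at $z^*$ is $X=VS$, $F=0$, where $S=(C^{\mathrm H}V)^{-1}$.

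For $i,j\in\{1,2\}$, differentiate $Av_j=\tilde\lambda_jv_j$ at $\omega^*$ and multiply by $v_i^{\mathrm H}$. This gives $v_i^{\mathrm H}A'v_j=\tilde\lambda_j'\delta_{ij}$. Hence

$$B(z^*)=S^{\mathrm H}\operatorname{diag}\big(\tilde\lambda_1'(\omega^*),\tilde\lambda_2'(\omega^*)\big)S,$$

which has negative determinant. □

The second lemma is the key step.

**Lemma 2.2.** *Let $z$ be any real point at which $M(z)$ is nonsingular. Then*

$$F_\omega=-B,\qquad F_\lambda=X^{\mathrm H}X, \tag{2.2}$$

*and $|\det J|=\|Xd\|^2\sqrt{-\det B}$ for every $d$ admissible at $z$.*

*Proof.* Let $E$ be the right-hand side of (2.1), so that $F=E^{\mathrm H}M^{-1}E$. Since $M$ is Hermitian, either partial derivative satisfies

$$\partial F=-(M^{-1}E)^{\mathrm H}(\partial M)(M^{-1}E)=-X^{\mathrm H}\,\partial(A-\lambda I)\,X.$$

This is (2.2). Complete $d$ to a unitary matrix $Q=[d,p]$ and put $\beta=p^{\mathrm H}Bd$. Since $d^{\mathrm H}Bd=0$ and $J=[-Bd,\ X^{\mathrm H}Xd]$,

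$$Q^{\mathrm H}BQ=\begin{bmatrix}0&\bar\beta\\ \beta&*\end{bmatrix},\qquad Q^{\mathrm H}J=\begin{bmatrix}0&\|Xd\|^2\\-\beta&*\end{bmatrix}.$$

Therefore $\det B=-|\beta|^2$ and $|\det J|=|\beta|\,\|Xd\|^2$. □

**Theorem 2.1.** *Under Assumption 2.1, there are $\rho,\kappa>0$ with $\kappa\rho\le1/2$ such that the following holds. If $\|z_0-z^*\|\le\rho$, then for every choice of admissible vectors, Algorithm 2.1 never breaks down and*

$$\|z_{k+1}-z^*\|\le\|\hat z_{k+1}-z^*\|\le\kappa\|z_k-z^*\|^2,\qquad k\ge0. \tag{2.3}$$

*In particular, $z_k$ converges quadratically to $z^*$.*

*Proof.* By Lemma 2.1, there is a closed disc $\mathcal O\subset\mathbb R^2$ centred at $z^*$ on which $M$ is nonsingular and $\det B<0$. At each $z\in\mathcal O$ the matrix $B$ is indefinite, so admissible vectors exist. Let $d$ be any of them.

From $C^{\mathrm H}Xd=d$ we get $\|Xd\|\ge1/\|C\|$. By Lemma 2.2, $J$ is nonsingular. As it is $2\times2$,

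$$\|J^{-1}\|=\frac{\|J\|}{|\det J|}\le\frac{\|C\|^2\big(\|B\|+\|X\|^2\big)}{\sqrt{-\det B}}. \tag{2.4}$$

The right-hand side is continuous in $z$ and does not involve $d$. Let $\gamma$ be its maximum on $\mathcal O$.

Since $F(z^*)=0$, Taylor's theorem gives $L>0$ such that, on $\mathcal O$,

$$R(z)\equiv F(z)+(\omega^*-\omega)F_\omega(z)+(\lambda^*-\lambda)F_\lambda(z),\qquad\|R(z)\|\le L\|z-z^*\|^2. \tag{2.5}$$

Multiplying by $d$ gives $Rd=f+J(z^*-z)$. So the Newton point $\hat z=z-J^{-1}f$ satisfies

$$z^*-\hat z=J^{-1}Rd, \tag{2.6}$$

and hence $\|\hat z-z^*\|\le\kappa\|z-z^*\|^2$ with $\kappa=\gamma L$. Taking the real part does not increase the distance to the real point $z^*$.

Let $\rho$ be the smaller of $1/(2\kappa)$ and the radius of $\mathcal O$. Within distance $\rho$ of $z^*$, each step at least halves the error. The theorem follows by induction. □

Since $\|f(z_k,d_k)\|\le\|F(z_k)\|\to0$, the residual test of [7] is met for every positive tolerance. All the bounds above are continuous in $(z,C)$, so $\rho$ and $\kappa$ can be chosen uniformly over any compact set of borders with $C^{\mathrm H}V$ nonsingular. This covers the choice $C=[v_1(\omega_0),v_2(\omega_0)]$ of [7], which depends on the initial point.

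## 3. The Vector $d$ and Higher Multiplicity

Nothing in this section is needed for Theorem 2.1. In the first two subsections, Assumption 2.1 is in force and $\mathcal O$ is the disc from the proof above.

### 3.1. Iteration without the real part

Continue $A$ holomorphically near $\omega^*$, and use the same definitions of $X,F,B,J$ and admissibility at complex points.

**Proposition 3.1.**

(a) *There are $\rho',\kappa'>0$ with $\kappa'\rho'\le1/2$ such that, for every $z\in\mathbb C^2$ with $\|z-z^*\|\le\rho'$ and every $d$ admissible at $z$, the Newton point exists and $\|\hat z-z^*\|\le\kappa'\|z-z^*\|^2$.*

(b) *At every $z\in\mathcal O$, some admissible $d$ gives a real Newton point.*

*Proof.* (a) Since $F$ is holomorphic, (2.5) and (2.6) carry over, and it suffices to bound $|\det J|$ from below near $z^*$. If there were no such bound, we would have $z_j\to z^*$ and $d_j$ admissible at $z_j$ with $\det J(z_j,d_j)\to0$. A limit point $d$ of the $d_j$ would be admissible at $z^*$ with $\det J(z^*,d)=0$, contrary to Lemmas 2.1 and 2.2.

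(b) The matrix $X^{\mathrm H}X$ is positive definite because $C^{\mathrm H}X=I$. Choose $T$ with $T^{\mathrm H}X^{\mathrm H}XT=I$ and $T^{\mathrm H}BT$ diagonal. After multiplying one column of $T$ by a unimodular number, the Hermitian matrix $T^{\mathrm H}FT$ is real too. Since $T^{\mathrm H}BT$ is real and indefinite, there is an admissible $d=Ty$ with $y$ real. By (2.2), $T^{\mathrm H}J$ and $T^{\mathrm H}f$ are real, and so is $J^{-1}f$. □

The phase chosen in (b) is the one used for the $2\times2$ subproblem in [11, Section 3].

Thus the iteration as printed in [7], started near $z^*$, obeys the quadratic estimate for as long as admissible vectors exist. With the choice in (b), they exist at every step. The same is true when $A$, $C$ and the $d_k$ are real. For arbitrary choices they may cease to exist, as Example 4.1 shows.

### 3.2. Behaviour of the vectors $d_k$

The proof in [7] also asserts that $d_k$ converges at the same rate as $z_k$. This fails for arbitrary choices, but it holds in the following form.

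**Proposition 3.2.** *In Theorem 2.1, let $\epsilon_k=\|z_k-z^*\|$. The distance from $d_k$ to the set of vectors admissible at $z^*$ is $O(\epsilon_k)$. If each $d_{k+1}$ is an admissible vector nearest to $d_k$, then $\|d_k-d^*\|=O(\epsilon_k)$ for a single $d^*$ admissible at $z^*$.*

*Proof.* Fix $z\in\mathcal O$ and use orthonormal coordinates in which $B(z)=\operatorname{diag}(b_1,b_2)$, with $b_1>0>b_2$. A vector is admissible exactly when its entries have moduli

$$s_1=\sqrt{-b_2/(b_1-b_2)},\qquad s_2=\sqrt{b_1/(b_1-b_2)}.$$

Given a unit vector $u$, let $d$ be an admissible vector whose entries have the same phases as those of $u$. The $i$-th entry of $u-d$ has modulus

$$\big||u_i|-s_i\big|\le\frac{\big||u_i|^2-s_i^2\big|}{s_i}=\frac{|u^{\mathrm H}Bu|}{(b_1-b_2)s_i}.$$

Summing squares gives $\|u-d\|\le|u^{\mathrm H}Bu|/\sqrt{-\det B}$. For $u=d_k$ we have $|u^{\mathrm H}B(z)u|\le\|B(z)-B(z_k)\|=O(\|z-z_k\|)$.

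Taking $z=z^*$ proves the first claim. Taking $z=z_{k+1}$ gives $\|d_{k+1}-d_k\|=O(\epsilon_k)$ for the nearest choice. The second claim follows by summation, since $\epsilon_{k+1}\le\epsilon_k/2$. □

### 3.3. Extension to multiplicity higher than 2

For multiplicity $m>2$, Gong and Su suggest a border with $m$ columns, but they leave the resulting overdetermined system unanalysed [7, Subsection 3.3]. We solve it by least squares. A Gauss–Newton method for a different overdetermined formulation is given by Plestenjak [14], and Lu, Su and Bai remark that their analysis can be adapted to such points [12, Subsection 2.3].

Take $C\in\mathbb C^{n\times m}$ in (2.1). Let $b_1$ and $b_m$ be the largest and smallest eigenvalues of $B(z_k)$, with unit eigenvectors $q_1$ and $q_m$. Set

$$d_k=\frac{\sqrt{-b_m}\,q_1+\sqrt{b_1}\,q_m}{\sqrt{b_1-b_m}},\qquad z_{k+1}=\operatorname{Re}\big(z_k-J^\dagger f\big), \tag{3.1}$$

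where $J^\dagger$ is the pseudoinverse of the $m\times2$ matrix $J(z_k,d_k)$.

**Theorem 3.1.** *Let $\lambda^*$ be an eigenvalue of $A(\omega^*)$ of multiplicity $m\ge2$, and let $V$ be an orthonormal basis of its eigenspace. Suppose that $C^{\mathrm H}V$ is nonsingular, and that the analytic eigenvalue curves through $z^*$ include one with positive slope and one with negative slope. Then (3.1) is well defined near $z^*$ and converges locally and quadratically to $z^*$.*

*Proof.* The proof of Lemma 2.1 shows that $M(z^*)$ is nonsingular, that $F(z^*)=0$, and that $B(z^*)$ is congruent to the diagonal matrix of the slopes. So $M$ is nonsingular and $b_1>0>b_m$ on a closed disc about $z^*$. Formulas (2.2) and (2.5) hold there with the same proofs.

The vector $d$ in (3.1) is admissible and $\|Bd\|^2=-b_1b_m$. The first column $-Bd$ of $J$ is orthogonal to $d$, while the second has component $\|Xd\|^2$ along $d$. The singular values of $J$ therefore satisfy

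$$\sigma_1\sigma_2\ge\|Xd\|^2\sqrt{-b_1b_m}.$$

Thus $J^\dagger J=I$, and $\|J^\dagger\|=\|J\|/(\sigma_1\sigma_2)$ is bounded as in (2.4). Identity (2.6) holds with $J^\dagger$ in place of $J^{-1}$, and the proof ends as for Theorem 2.1. □

## 4. An Example

**Example 4.1.** This example verifies (1.2) by hand and shows why Subsections 3.1 and 3.2 are needed. Let $C=I$ and

$$A(\omega)=\omega D+\omega^2P,\qquad D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad P=\begin{bmatrix}2&\imath\\-\imath&2\end{bmatrix}.$$

The eigenvalues are $2\omega^2\pm\omega\sqrt{1+\omega^2}$, so Assumption 2.1 holds at $z^*=0$. We have $X=I$, $F=\lambda I-A(\omega)$ and $B=D+2\omega P$.

Let $0<\omega<1/4$. There are two real admissible vectors with positive first entry, namely $d=(\cos t,\sin t)^{\mathrm T}$ with

$$\cos2t=-4\omega,\qquad\sin2t=\pm\sqrt{1-16\omega^2}.$$

For both, $|\det J|=|\sin2t+2\imath\omega|=\sqrt{1-12\omega^2}=\sqrt{-\det B}$, in agreement with (1.2).

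The Newton equation is $\big(\hat\omega D+(2\omega\hat\omega-\omega^2)P\big)d=\hat\lambda d$. Multiplying it by $(-\sin t,\cos t)$ and by $d^{\mathrm T}$ gives

$$\hat\omega=\frac{2\omega^3\pm\imath\,\omega^2\sqrt{1-16\omega^2}}{1-12\omega^2},\qquad\hat\lambda=-2\omega^2.$$

So $\hat\omega$ is not real. Since $P$ is positive definite, every unit vector $u$ satisfies

$$\operatorname{Im}\big(u^{\mathrm H}B(\hat z)u\big)=2(\operatorname{Im}\hat\omega)\,u^{\mathrm H}Pu\ne0.$$

No vector is admissible at $\hat z$. Without step 4, the iteration can therefore break down after one step, from points arbitrarily close to $z^*$.

With step 4, both signs give $\omega_{k+1}=2\omega_k^3/(1-12\omega_k^2)\in(0,\omega_k/2)$, and $z_k\to z^*$. If the signs alternate, then $d_k$ has the two limit points $(1,\pm1)^{\mathrm T}/\sqrt2$.

## 5. Conclusions

At a double eigenvalue with slopes of opposite signs and a nonsingular bordered matrix, local quadratic convergence of IDM follows from the identity (1.2) and one Taylor expansion. The constants do not depend on the admissible vectors chosen. The same argument handles higher multiplicity when slopes of both signs occur and the border is widened to match. We have not treated crossings without slopes of both signs, nor the use of a two-column border at higher multiplicity, which is observed to work in [7, Example 4.3].

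## References

[1] G. Berkolaiko and A. Parulekar, Locating conical degeneracies in the spectra of parametric self-adjoint matrices, arXiv:2001.02753, 2020.

[2] S.H. Cheng and N.J. Higham, The nearest definite pair for the Hermitian generalized eigenvalue problem, *Linear Algebra Appl.*, **302–303** (1999), 63–76.

[3] M.A. Freitag and A. Spence, A Newton-based method for the calculation of the distance to instability, *Linear Algebra Appl.*, **435**:12 (2011), 3189–3205.

[4] M.A. Freitag, A. Spence and P. Van Dooren, Calculating the $H_\infty$-norm using the implicit determinant method, *SIAM J. Matrix Anal. Appl.*, **35**:2 (2014), 619–635.

[5] S. Friedland, J. Nocedal and M.L. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, *SIAM J. Numer. Anal.*, **24**:3 (1987), 634–667.

[6] I. Gohberg, P. Lancaster and L. Rodman, *Matrix Polynomials*, SIAM, 2009.

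[7] S. Gong and Y. Su, Implicit determinant method for solving an Hermitian eigenvalue optimization problem, *J. Comput. Math.*, **41**:6 (2023), 1117–1136.

[8] W. Govaerts, *Numerical Methods for Bifurcations of Dynamical Equilibria*, SIAM, 2000.

[9] A. Griewank and G.W. Reddien, Characterization and computation of generalized turning points, *SIAM J. Numer. Anal.*, **21**:1 (1984), 176–185.

[10] F. Kangal and E. Mengi, Nonsmooth algorithms for minimizing the largest eigenvalue with applications to inner numerical radius, *IMA J. Numer. Anal.*, **40**:4 (2020), 2342–2376.

[11] T. Lu, Y. Su and Z. Bai, 2D eigenvalue problem II: Rayleigh quotient iteration and applications, arXiv:2209.12040, 2022.

[12] T. Lu, Y. Su and Z. Bai, 2D eigenvalue problem III: Convergence analysis of the 2D Rayleigh quotient iteration, arXiv:2303.05357, 2023.

[13] M.L. Overton, On minimizing the maximum eigenvalue of a symmetric matrix, *SIAM J. Matrix Anal. Appl.*, **9**:2 (1988), 256–268.

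[14] B. Plestenjak, On properties and numerical computation of critical points of eigencurves of bivariate matrix pencils, arXiv:2411.07450, 2024.

[15] A. Spence and C. Poulton, Photonic band structure calculations using nonlinear eigenvalue techniques, *J. Comput. Phys.*, **204**:1 (2005), 65–81.

[16] C.F. Van Loan, How near is a stable matrix to an unstable matrix?, *Contemp. Math.*, **47** (1985), 465–478.
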